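# The Minimum Energy of Differential Privacy From Channel Noise Alone in Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Channel noise can make the uploads of federated learning (FL) differentially private without artificial noise. Existing designs of this kind use uncoded transmission, whose energy grows as $1/D$ at relative mean squared error $D$. This article determines how much of that energy is necessary. We allow arbitrary deterministic encoders over a Gaussian channel with unrestricted bandwidth and no feedback, in the limit of large model dimension and vanishing relative sensitivity. Suppose the Rényi privacy loss may be $1+\eta$ times that of the Gaussian mechanism with the same error. We find the minimum energy within absolute constants for all $D$ and $\eta$, and exactly at $\eta=0$, where uncoded transmission is optimal. When $D\to0$ and $\eta/D\to\infty$, the minimum normalized energy per parameter is $(1+o(1))\max\{\ln(1/D),1/\eta\}$. Thus a vanishing privacy slack suffices to approach Shannon's non-private limit, with a sharp threshold at $\eta=1/\ln(1/D)$. The upper bound uses phase modulation of random projections. The lower bound is a Cramér–Rao inequality with an energy term. For over-the-air aggregation with many devices and bounded slack, we show instead that uncoded transmission is nearly optimal.**

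***Index Terms*—Federated learning, piggyback differential privacy, energy minimization, nonlinear modulation, Cramér–Rao bound.**

## I. Introduction

Federated learning (FL) trains a shared model while the data stay on mobile devices [1]. In each round, every device uploads a high-dimensional model update. These uploads drain batteries, and they can expose individual training records. Differential privacy (DP) limits the exposure, usually by adding Gaussian noise to each update [2].

A wireless link already adds Gaussian noise. If an update is sent uncoded at a suitable power, the channel itself implements the Gaussian mechanism [3], [4], [5]. Chen et al. [6] combined this effect with gradient compression in a *piggyback* approach, and asked how to meet a privacy target with the least artificial noise and the least energy. They optimized the parameters of one family of uncoded schemes.

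The limit over all schemes is less clear, because the two goals favor different designs. Uncoded transmission needs no artificial noise, but its energy grows as $1/D$ at error $D$. Digital transmission needs energy of order only $\ln(1/D)$. However, it removes the channel noise, so privacy must be restored with randomness generated on the device.

In this paper, we determine the energy cost of using no artificial noise at all. We consider deterministic encoders over an additive white Gaussian noise (AWGN) channel without feedback, in high dimension and with small relative sensitivity. The *privacy slack* $\eta$ is the relative excess privacy loss over the Gaussian mechanism with the same error. Our contributions are as follows.

- We give a constant-envelope encoder whose privacy comes entirely from the channel. At high accuracy, it approaches both Shannon's minimum energy and the privacy of the Gaussian mechanism. Its energy is logarithmic in that of uncoded transmission. The price is more bandwidth and a harder decoder.
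- We prove a lower bound for all deterministic encoders, including discontinuous quantizers. It matches the upper bound within absolute constants for every $D$ and $\eta$. At $\eta=0$, no encoder uses less energy than uncoded transmission.
- For $D\to0$ and $\eta/D\to\infty$, the leading constants match as well. The minimum normalized energy is asymptotic to $\max\{\ln(1/D),1/\eta\}$.
- When the signals of $N$ devices are superposed, we show that coding saves at most an $O(1/N)$ fraction of the uncoded energy, for fixed slack and fixed error in the sum.

Section II reviews related work, and Section III gives the model. Section IV presents the encoder and its guarantees. Section V solves the energy minimization problem, and Section VI concludes. The longer proofs are in the appendices.

## II. Related Work

*Energy Efficiency of FL:* Compression and power control have been optimized jointly, both without privacy [7] and with it [6]. Without privacy or a bandwidth limit, the least energy for a given error follows from Shannon's source and channel coding theorems; see [8]. That value is our benchmark.

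*Differential Privacy in FL:* Channel noise is used for privacy in [3], [4], [5], [6] and, more recently, in [9]. These works design and analyze uncoded transmission. On noiseless links, random coordinate selection amplifies privacy [10], and dithering reduces the number of private random bits [11]. The Poisson private representation [12] compresses the Gaussian mechanism to nearly its information rate, with a controlled loss in the privacy parameters. All three methods need private randomness.

*Nonlinear Modulation and Estimation Bounds:* Folding a long signal curve into a small ball is a classical way to trade bandwidth for energy [13], [14]. Its threshold behavior and the effect of curvature are studied in [15], [16], [17]. Our encoder is the random Fourier feature map [18], and decoding of random nonlinear encodings is studied in [19]. Our lower bound starts from the van Trees inequality [20]. The use of second-order terms goes back to Bhattacharyya [21], and their interpretation as curvature to Efron [22]. Barnes and Özgür [23] bound Fisher information by mutual information when a noisy sample is processed before transmission.

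To our knowledge, the three-way tradeoff between energy, error and privacy from channel noise has not been determined before. Our new ingredient is a sharp bound on the excess error that an energy constraint forces on every encoder of a given sensitivity.

## III. System Model and Preliminaries

### A. System Model

An edge server and $N$ devices minimize $F(w)=N^{-1}\sum_iF_i(w)$ over $w\in\mathbb R^d$. We write $|\cdot|$ for Euclidean and Frobenius norms. Each device scales its clipped update to lie in

$$\mathbb B=\{x\in\mathbb R^d:|x|\le\sqrt d\}.$$

Replacing one training record moves the update by at most $\Delta>0$. Accordingly, $x,x'\in\mathbb B$ are *neighbors* if $|x-x'|\le\Delta$. For an average of $n$ clipped gradients, $\Delta=2\sqrt d/n$.

### B. Wireless Communication Model

Except in Section V-D, devices use orthogonal channels, as in [6]. A device applies a deterministic measurable encoder $f:\mathbb B\to\mathbb R^m$, where $m$ is arbitrary. The server receives

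$$Y=f(x)+Z,\qquad Z\sim\mathcal N(0,I_m), \tag{1}$$

and outputs $\psi(Y)$. There is no feedback during an upload. The scheme has *normalized energy* $P$ and *error* $D$ if, for every $x\in\mathbb B$,

$$|f(x)|^2\le dP,\qquad \mathbb E|\psi(Y)-x|^2\le dD. \tag{2}$$

With channel coefficient $h$ and noise variance $N_0/2$ per real dimension, the physical transmit energy is at most $N_0dP/(2h^2)$.

Our lower bounds also cover a random seed shared with the server, provided that the energy and privacy constraints hold for each seed. They bound the error averaged over a prior, so one can fix the best seed.

### C. Differential Privacy Preliminaries

*Definition 1 (Gaussian DP [24]):* A mechanism is $\mu$-GDP if testing between any two neighbors from its output is at least as hard as testing $\mathcal N(0,1)$ against $\mathcal N(\mu,1)$.

*Lemma 1 ([24]):* The least GDP parameter of (1) is

$$\mu(f)=\sup_{|x-x'|\le\Delta}|f(x)-f(x')|.$$

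The adaptive composition of $K$ mechanisms that are each $\mu$-GDP is $\sqrt K\mu$-GDP.

The Rényi privacy loss of (1) at order $\alpha$ is exactly $\alpha\mu(f)^2/2$, and its $(\epsilon,\delta)$ curve is also determined by $\mu(f)$. Each of these privacy requirements is therefore a constraint of the form

$$\mu(f)^2\le\ell\Delta^2. \tag{3}$$

We call $\ell$ the *leakage*. A $\sqrt\ell$-Lipschitz encoder satisfies (3) for every $\Delta$.

For $D\in(0,1)$, put

$$r=1/D-1.$$

Uncoded transmission takes $f(x)=\sqrt r\,x$ and $\psi(Y)=\sqrt r\,Y/(1+r)$. This is the Gaussian mechanism, and it has error $D$ with $P=\ell=r$. A scheme with error $D$ has *privacy slack* $\eta$ if its leakage is $(1+\eta)r$.

## IV. Piggyback DP Without Artificial Noise

### A. Overview

Privacy limits how fast the signal can move with the update. Energy limits how far the signal can be from the origin. A linear encoder ties these two quantities together. Phase modulation separates them, since a phase can turn quickly at a small amplitude.

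Fix public vectors $\omega_1,\dots,\omega_M\in\mathbb R^d$ such that

$$\frac1M\sum_{k=1}^M\omega_k\omega_k^{\mathsf T}\preceq I_d. \tag{4}$$

Identify $\mathbb C^M$ with $\mathbb R^{2M}$ and define

$$f(x)=\sqrt{\frac{dP}{M}}\left(e^{\mathrm i s\langle\omega_k,x\rangle}\right)_{k=1}^M,\qquad s=\sqrt{\frac{\ell}{dP}}. \tag{5}$$

The decoder maximizes the real inner product $\langle Y,f(x')\rangle$ over $|x'|\le2\sqrt d$. In case of ties, it returns the midpoint of the lexicographically first and last maximizers.

**Algorithm 1: FL With Phase-Modulated Uploads.**

**Input:** Initial model $w^0$, gradient bound $G$, step size $\gamma$, number of rounds $K$.

For $t=0,\dots,K-1$:

1. The server broadcasts $w^t$.
2. Device $i$ computes $x_i=\sqrt d\,\nabla F_i(w^t)/G$ and transmits $f(x_i)$.
3. The server decodes each $\hat x_i$ and sets $w^{t+1}=w^t-\frac{\gamma G}{N\sqrt d}\sum_i\hat x_i$.

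### B. Piggyback DP From Phase Modulation

*Theorem 1:* There is an absolute constant $C$ with the following property. Fix $\ell\ge1$ and $P$ such that

$$\ell\ge P\ge(\sqrt{\ln\ell}+C)^2. \tag{6}$$

Then there is a finite $\beta=\beta(\ell,P)$ such that, for all large $d$, some choice of $M=\lceil\beta d\rceil$ vectors in (5) has these properties.

1. The encoder has normalized energy $P$ and is $\sqrt\ell$-Lipschitz. Hence each upload is $\sqrt\ell\,\Delta$-GDP.
2. For every $x\in\mathbb B$,

$$\frac1d\,\mathbb E|\hat x-x|^2\le\frac1\ell\left(1+\frac1P+\frac C{P^{3/2}}\right). \tag{7}$$

3. The bias satisfies $\sup_{x\in\mathbb B}|\mathbb E\hat x-x|=o(\sqrt d)$.

*Proof:* See Appendix A.

The unbiased Gaussian mechanism with leakage $\ell$ has error $1/\ell$, and its uncoded implementation uses energy $\ell$. For large $\ell$, Theorem 1 gives the same privacy and nearly the same error with energy $(1+o(1))\ln\ell$.

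### C. Convergence Analysis

*Assumption 1:* The loss $F$ is $L$-smooth and bounded below by $F^*$. Each $F_i$ is an average of $n$ per-record losses, and the gradient of the loss at any record has norm at most $G$.

*Corollary 1:* Under Assumption 1, run Algorithm 1 with $\gamma=1/L$ and the encoder of Theorem 1. The server's entire view is $(2\sqrt{Kd\ell}/n)$-GDP for each record. For fixed $\ell$ and $P$, as $d\to\infty$,

$$\frac1K\sum_{t=0}^{K-1}\mathbb E|\nabla F(w^t)|^2\le\frac{2L(F(w^0)-F^*)}{K}+G^2\left(\frac{1+P^{-1}+CP^{-3/2}}{N\ell}+o(1)\right).$$

*Proof:* Privacy follows from Lemma 1. Let $e_t$ be the error of the aggregated gradient. Smoothness gives

$$F(w^{t+1})\le F(w^t)-\frac{|\nabla F(w^t)|^2}{2L}+\frac{|e_t|^2}{2L}.$$

Given $w^t$, the decoding errors of the devices are independent. Thus $\mathbb E|e_t|^2/G^2$ is at most $1/N$ times the right side of (7), plus a squared bias that is $o(1)$. Summing over $t$ proves the claim. ∎

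### D. Some Insights Into the Encoder

The term $1/P$ in (7) has a geometric cause. To fit in a ball of radius $\sqrt{dP}$, the signal surface must bend. On a flat surface, noise in the normal directions is harmless. On a bent surface, part of that noise becomes estimation error. Section V shows that, for $1\ll P\ll\ell$, no encoder has a smaller coefficient in front of $1/P$.

The decoder solves a nonconvex problem in dimension $d$. If updates are clipped coordinatewise, as in [6], then $|x_k|\le1$, and Theorem 1 can be applied to blocks of a fixed large dimension. Concatenating the blocks preserves the Lipschitz constant, the normalized energy and (7). Decoding then consists of $O(d)$ searches of fixed size, although that size may be large.

## V. Energy Minimization Without Artificial Noise

### A. Problem Formulation

*Definition 2:* A triple $(P,\ell,D)$ is *achievable* if there are sensitivities $\Delta_d=o(\sqrt d)$ and deterministic schemes, indexed by $d\to\infty$, that satisfy (2) and (3) with parameters $P+o(1)$, $\ell+o(1)$ and $D+o(1)$. The minimum energy is

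$$P^*(D,\eta)=\inf\{P:(P,(1+\eta)r,D)\text{ is achievable}\}.$$

The condition on $\Delta_d$ holds whenever the local sample size tends to infinity.

### B. A Cramér–Rao Inequality With an Energy Term

We first treat a Gaussian input and a Lipschitz encoder. The result holds in every dimension.

*Theorem 2:* Let $X\sim\mathcal N(0,I_d)$, and let $f:\mathbb R^d\to\mathbb R^m$ be $\sqrt\ell$-Lipschitz with $\mathbb E|f(X)|^2\le dP$. Suppose that a bounded decoder estimates $X$ from $f(X)+Z$ with mean squared error at most $d/(1+r)$, where $r>0$. Write $\ell=(1+\eta)r$. Then $\eta\ge0$ and

$$P\ge\frac1{2\eta+1/r}. \tag{8}$$

Moreover, there is an absolute constant $C$ such that, for $0<\eta\le1/2$,

$$P\ge\left(1-\frac C{\sqrt{\ln(1/\eta)}}\right)\frac1{\eta+1/r}. \tag{9}$$

*Proof:* For array-valued functions of $X$, write $\|c\|^2=\mathbb E|c(X)|^2$, and let $\langle\!\langle\cdot,\cdot\rangle\!\rangle$ be the associated inner product. Let $J$ be the $m\times d$ Jacobian of $f$, which exists almost everywhere.

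The smoothed decoder $g(y)=\mathbb E\psi(y+Z)$ has bounded derivatives of all orders. Let $B(x)$ be the $m\times d$ matrix with columns $\nabla g_i(f(x))$, and let $A_i(x)=\nabla^2g_i(f(x))$. Bessel's inequality for Hermite polynomials in $Z$ of degree at most two gives

$$\mathbb E|\psi(Y)-X|^2\ge\|g\circ f-X\|^2+\|B\|^2+\tfrac12\|A\|^2. \tag{10}$$

Put $q=\mathbb E\langle g(f(X)),X\rangle/d$. By Cauchy–Schwarz, the first term on the right is at least $d(1-q)^2$. In particular, $q>0$. Since $(1-q)^2+q^2/r\ge1/(1+r)$, we obtain

$$\|B\|^2+\tfrac12\|A\|^2\le dq^2/r.$$

Gaussian integration by parts gives $\langle\!\langle B,J\rangle\!\rangle=dq$. Normalize by setting

$$j=\frac J{\sqrt{d\ell}},\qquad b=\frac{\sqrt\ell}{q\sqrt d}B,\qquad a=\frac{\sqrt\ell}{q\sqrt d}A.$$

Then

$$j^{\mathsf T}j\preceq I_d/d,\qquad\langle\!\langle b,j\rangle\!\rangle=1,\qquad\|b\|^2+\tfrac12\|a\|^2\le1+\eta. \tag{11}$$

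Since $\|j\|\le1$, we have $\|b\|\ge1$. Therefore $\eta\ge0$, and

$$\|a\|^2\le2\eta,\qquad\|b-j\|^2\le\eta,\qquad1-\|j\|^2\le\eta. \tag{12}$$

Denote the columns of $b$ and $J$ by $b_i$ and $J_k$. The chain rule gives

$$\partial_kb_i=a_iJ_k,\qquad\text{so}\qquad\|\nabla b\|^2\le\ell\|a\|^2\le2\eta\ell. \tag{13}$$

We now use the energy. Let $\mathcal L=\sum_k(x_k\partial_k-\partial_k^2)$. This operator has eigenvalue $n$ on Hermite polynomials of degree $n$, and $\|\nabla c\|^2=\|\mathcal L^{1/2}c\|^2$. If $f_n$ is the degree-$n$ component of $f$, then its Jacobian has degree $n-1$ and squared norm $n\|f_n\|^2$. Hence

$$\langle\!\langle j,(1+\mathcal L)^{-1}j\rangle\!\rangle=\frac1{d\ell}\sum_{n\ge1}\|f_n\|^2\le\frac P\ell.$$

By Cauchy–Schwarz, every Lipschitz $m\times d$ matrix field $c$ satisfies

$$\langle\!\langle c,j\rangle\!\rangle^2\le\frac P\ell\left(\|c\|^2+\|\nabla c\|^2\right). \tag{14}$$

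Taking $c=b$ gives $\ell/P\le1+\eta+2\eta\ell$, which is (8). Appendix B proves (9) by a different choice of $c$. ∎

The next lemma transfers such bounds to encoders that satisfy only the DP constraint (3). We state it for $N$ superposed signals so that it also applies in Section V-D.

*Lemma 2 (Smoothing):* Fix $N\ge1$, and let $d\to\infty$ with $\Delta=o(\sqrt d)$. Suppose that $f_1,\dots,f_N$ have normalized energy $P+o(1)$ and leakage $\ell+o(1)$. Suppose also that $\sum_ix_i$ can be estimated from $\sum_if_i(x_i)+Z$ with mean squared error at most $d(D+o(1))$, uniformly on $\mathbb B^N$.

Fix $P'>P$, $\ell'>\ell$ and $D'>D$, and let $X_1,\dots,X_N$ be independent standard Gaussian vectors. For large $d$, there are $\sqrt{\ell'}$-Lipschitz encoders $f_i'$ on $\mathbb R^d$ with $\mathbb E|f_i'(X_i)|^2\le dP'$, and a bounded decoder that estimates $\sum_iX_i$ from $\sum_if_i'(X_i)+Z$ with mean squared error at most $dD'$.

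*Proof:* See Appendix C.

### C. The Minimum Energy

*Theorem 3:* Let $D\in(0,1)$ and $r=1/D-1$. In the setting of Definition 2, no negative slack is achievable. For $\eta\ge0$, the following hold, with $1/0=\infty$.

1. We have $r/(1+2\eta r)\le P^*(D,\eta)\le r$. In particular, $P^*(D,0)=r$.
2. With absolute implied constants,

$$P^*(D,\eta)=\Theta\big(\ln(1/D)+\min\{r,1/\eta\}\big).$$

3. If $D\to0$ and $\eta/D\to\infty$, then

$$P^*(D,\eta)=(1+o(1))\max\{\ln(1/D),\,1/\eta\}. \tag{15}$$

*Proof:* For the lower bounds, apply Lemma 2 with $N=1$ and then Theorem 2, and let $(P',\ell',D')$ decrease to $(P,\ell,D)$. This shows that $\eta\ge0$, that $P^*$ satisfies (8), and that it satisfies (9) when $0<\eta<1/2$. The Gaussian rate-distortion and capacity bounds give

$$\tfrac d2\ln(1/D')\le I(X;Y)\le\tfrac d2P',$$

so also $P^*\ge\ln(1/D)$. This proves the lower bounds in parts 1 and 2. In part 3, only the case $1/\eta>\ln(1/D)$ remains. There $\eta\to0$ and $1/r=o(\eta)$, so (9) gives the claim.

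For the upper bounds, uncoded transmission gives $P^*\le r$. Theorem 1 gives $P^*\le P$ whenever, for some $\eta'\in(0,\eta]$, condition (6) holds with $\ell=(1+\eta')r$ and

$$(1+P^{-1}+CP^{-3/2})(1+1/r)\le1+\eta'. \tag{16}$$

For part 2, put $Q=\ln(1/D)+\min\{r,1/\eta\}$ and let $C_0$ be a large absolute constant. If $r\le C_0Q$, use uncoded transmission. Otherwise $r>C_0\ln(1+r)$, which forces $\ln(1/D)\ge1$, and the minimum in $Q$ equals $1/\eta$. Take $P=C_0Q$ and $\eta'=\min\{\eta,1\}$. Then $1/r\le1/P\le\eta'/C_0$ and $P\ge C_0\ln(1+r)$. Both (6) and (16) follow.

For part 3, put $Q=\max\{\ln(1/D),1/\eta\}$, so that $Q\to\infty$ and $Q=o(r)$. Fix $\kappa>0$, and take $P=(1+\kappa)Q$ and $\eta'=1/Q$. Condition (6) eventually holds. The left side of (16) is $1+((1+\kappa)^{-1}+o(1))/Q$, so (16) eventually holds too. Finally, let $\kappa\to0$. ∎

Table I lists the resulting regimes. In the range of (15), Shannon's limit is approached if and only if $\liminf\eta\ln(1/D)\ge1$.

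**TABLE I. Minimum Normalized Energy as $D\to0$**

| Privacy slack | Leading term of $P^*$ | Attained by |
|---|---|---|
| $\eta\ll D$ | $1/D$ | Uncoded transmission |
| $D\ll\eta\le1/\ln(1/D)$ | $1/\eta$ | Phase modulation |
| $\eta\ge1/\ln(1/D)$ | $\ln(1/D)$ | Phase modulation |

### D. Over-the-Air Aggregation

Now let the server receive $\sum_if_i(x_i)+Z$ and estimate $\sum_ix_i$. Uncoded transmission has mean squared error $d/r$ with $P=\ell=r$. Here a bounded slack brings little saving.

*Theorem 4:* Fix $N\ge2$, $r>0$ and $\eta\ge0$, and let $d\to\infty$ with $\Delta=o(\sqrt d)$. Suppose that deterministic encoders have normalized energy $P+o(1)$ and leakage $(1+\eta)r+o(1)$. If the sum is estimated with worst-case mean squared error at most $d(1/r+o(1))$, then

$$P\ge r-\frac{\eta r+1}{N-1}.$$

*Proof:* By Lemma 2 and a passage to the limit, it suffices to consider independent Gaussian inputs, $\sqrt\ell$-Lipschitz encoders with $\ell=(1+\eta)r$, and a bounded decoder. Let $J^{(i)}$ be the Jacobian of $f_i$ at $X_i$. These matrices are independent, and $\|J^{(i)}\|^2\le d\ell$. Also $|\mathbb EJ^{(i)}|^2\le dP$, because $\mathbb EJ^{(i)}$ is the degree-one Hermite coefficient of $f_i$. Therefore

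$$\Big\|\sum_iJ^{(i)}\Big\|^2\le Nd\ell+N(N-1)dP=dN^2\rho,\qquad\rho:=\frac{\ell+(N-1)P}{N}.$$

Put $S=\sum_iX_i$ and $q=\mathbb E\langle\psi(Y),S\rangle/(Nd)$. Define $B$ as in Theorem 2, evaluated at $\sum_if_i(X_i)$. Integration by parts gives $Ndq=\langle\!\langle B,\sum_iJ^{(i)}\rangle\!\rangle$, so $\|B\|^2\ge dq^2/\rho$. As in (10),

$$\frac1r\ge N(1-q)^2+\frac{q^2}\rho\ge\frac1{\rho+1/N}.$$

Rearranging proves the claim. ∎

## VI. Conclusion & Future Work

We have characterized the energy of a private upload when the encoder is deterministic and the channel supplies all the noise. In high dimension, matching the Gaussian mechanism exactly requires the full energy of uncoded transmission. At high accuracy, a slack of $1/\ln(1/D)$ already permits Shannon's minimum energy to leading order. Under superposition of many devices, this saving disappears.

Several questions remain. We determine $P^*$ only within constants when $\eta$ is of order $D$, and when $D$ and $\eta>0$ are both fixed. We have not optimized the bandwidth or the decoder, and we report no experiments. The lower bounds do not cover privacy guarantees that are averaged over a shared seed. They also exclude feedback, which allows linear schemes to approach Shannon's limit [25]. It would be useful to know how much feedback removes the $1/\eta$ term.

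## Appendix A. Proof of Theorem 1

Equation (5) gives $|f(x)|^2=dP$. The bound $|e^{\mathrm ia}-e^{\mathrm ib}|\le|a-b|$ and (4) give the Lipschitz property.

Put $\nu=P^{-1/2}$, $R=3\sqrt{\ell/P}$ and $v=s(x'-x)$. By choosing $C$ large, we may assume that $\nu$ is below any given absolute constant. In the variable $v$, the search region contains the unit ball and lies in the ball of radius $R$. After division by $dP$, the decoder's objective is

$$\Psi(v)=k(v)+\frac\nu{\sqrt d}\Gamma(v),\qquad k(v)=\frac1M\sum_{i=1}^M\cos\langle\omega_i,v\rangle.$$

Here $\Gamma$ is a centered Gaussian process with covariance $k(v-v')$. The law of $\Psi$ does not depend on $x$.

We first study the processes $\Psi_0$ and $\Gamma_0$ obtained by replacing $k$ with $k_0(v)=e^{-|v|^2/2}$. We use Gaussian concentration, the Sudakov–Fernique comparison and standard covering bounds [26]. "With high probability" refers to $d\to\infty$.

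*Step 1: The local maximum.* Let $Z_n$ be independent order-$n$ tensors with independent standard Gaussian entries. Comparing covariances shows that we may write

$$\Psi_0(v)=e^{-|v|^2/2}(1+\nu Q(v)),\qquad Q(v)=\sum_{n\ge0}\frac{\langle Z_n,v^{\otimes n}\rangle}{\sqrt{d\,n!}}.$$

Sudakov–Fernique bounds the expected multilinear operator norm of $Z_n$ by $n\sqrt d$ for $n\ge1$. By concentration and a union bound, all these norms are at most $2n\sqrt d$ with high probability. Also $Q(0)\to0$ in probability. Thus $Q$ and its first four derivatives are bounded by absolute constants on the unit ball, and

$$\nabla Q(v)=z+Wv+V(v)+O(|v|^3).$$

Here $z=Z_1/\sqrt d$, $W=(Z_2+Z_2^{\mathsf T})/\sqrt{2d}$, and $V$ is the gradient of the cubic term. Independence of the tensors gives, in probability,

$$|z|^2\to1,\quad|Wz|^2\to1,\quad\langle z,Wz\rangle\to0,\quad\langle z,V(z)\rangle\to0. \tag{17}$$

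For small $\nu$, the Hessian of $\ln\Psi_0$ is at most $-I/2$ on the unit ball, and its gradient at zero has norm at most $2\nu$. Its maximizer $v^*$ on that ball therefore has $|v^*|\le4\nu$ and satisfies

$$v^*(1+\nu Q(v^*))=\nu\nabla Q(v^*).$$

Substituting this equation into itself gives

$$v^*=\nu z+\nu^2Wz+\nu^3\big(W^2z+V(z)-|z|^2z\big)+O(\nu^4)+o(1).$$

By (17), the coefficient of $\nu^4$ in $|v^*|^2$ tends to $1+2-2=1$. Hence

$$|v^*|^2=\nu^2+\nu^4+O(\nu^5)+o(1).$$

Define $\rho^2=\nu^2+\nu^4+C_1\nu^5$, with $C_1$ a large absolute constant. Then $|v^*|\le\rho-\nu^4$ with high probability. Strong concavity gives

$$\Psi_0(v)\le e^{-\nu^8/4}\Psi_0(v^*)\qquad\text{for }\rho\le|v|\le1.$$

Moreover, $\Psi_0(v^*)\ge\Psi_0(0)=1-o(1)$.

*Step 2: Distant points.* The increments of $\Gamma_0$ have variance at most $|v-v'|^2$. Its expected supremum on any unit ball is thus at most $\sqrt d$. A ball of radius $a\ge1$ is covered by $(3a)^d$ unit balls. Concentration and a union bound give, with high probability,

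$$\sup_{|v|\le a}\Gamma_0(v)\le\sqrt d\big(\sqrt{2\ln(3a)}+2\big).$$

Taking $a=1/\nu$ shows that $\Psi_0\le3/4$ for $1\le|v|\le1/\nu$. Next, $2\ln(3R)\le\ln\ell$ because $P\ge81$. Taking $a=R$ and using (6), we get

$$\Psi_0(v)\le e^{-1/(2\nu^2)}+\nu(\sqrt{\ln\ell}+2)\le1-\nu\qquad\text{for }1/\nu\le|v|\le R.$$

Together with Step 1, this gives a constant $c=c(\nu)>0$ such that, with high probability,

$$\sup_{|v|\le\rho}\Psi_0-\sup_{\rho\le|v|\le R}\Psi_0\ge c. \tag{18}$$

*Step 3: Finite bandwidth.* Draw the $\omega_i$ independently from $\mathcal N(0,(1+2/\sqrt\beta)^{-2}I_d)$. The largest singular value bound for Gaussian matrices gives (4) with high probability. Symmetrization and contraction give

$$\mathbb E\sup_{|v|\le2R}|k(v)-\mathbb Ek(v)|=O(R/\sqrt\beta).$$

Also $\mathbb Ek\to k_0$ uniformly as $\beta\to\infty$. For any $\kappa>0$, we can therefore choose $\beta$, independent of $d$, and fix vectors satisfying (4) with $|k-k_0|\le\kappa$ on $|v|\le2R$.

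Consider either set in (18), and take a $\tau$-net of it with at most $(3R/\tau)^d$ points, where $\tau\le1$. Both $k$ and $k_0$ are 1-Lipschitz, and both Gaussian processes have increment variance at most $|v-v'|^2$. The argument of Step 2, applied to increments on balls of radius $\tau$, shows that passing to the net changes either expected supremum by $O(\tau\sqrt{\ln(3R/\tau)})$.

Chatterjee's inequality [27] states the following. If two Gaussian vectors of length $n$ have equal means and their mean squared increments differ by at most $\zeta$, then their expected maxima differ by at most $\sqrt{\zeta\ln n}$. On the net, the expected maxima of $\Psi$ and $\Psi_0$ thus differ by at most

$$\kappa+\nu\sqrt{2\kappa\ln(3R/\tau)}.$$

Choose $\tau$ and then $\kappa$ so that the total discrepancy is at most $c/4$. All four suprema have variance at most $\nu^2/d$. By (18), with high probability every maximizer of $\Psi$ on $|v|\le R$ has norm less than $\rho$.

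*Step 4: Error and bias.* On that event, $|\hat x-x|^2\le dP\rho^2/\ell$. Otherwise $|\hat x-x|^2\le9d$. Since $P\rho^2=1+P^{-1}+C_1P^{-3/2}$, this proves (7).

The processes $\Psi(v)$ and $\Psi(-v)$ have the same law. Our tie-breaking rule, applied on $|v|\le R$, therefore returns a point of mean zero. With high probability this point equals $s(\hat x-x)$, and both points have norm at most $R$. The bias is thus $o(R/s)=o(\sqrt d)$. ∎

## Appendix B. Proof of Inequality (9)

Inequality (13) loses a factor of two because it ignores the symmetry of the matrices $a_i$. We recover this factor by testing against a smoothed Jacobian.

We keep the notation of Theorem 2 and may assume that $\eta$ is small. Put $\lambda=\eta\ell$. Let $T_t=e^{-t\mathcal L}$ be the Ornstein–Uhlenbeck semigroup,

$$T_t\phi(x)=\mathbb E\,\phi\big(e^{-t}x+\sqrt{1-e^{-2t}}\,X\big).$$

Integration by parts and Bessel's inequality give the pointwise bound

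$$|\nabla T_t\phi|^2\le\frac{T_t(\phi^2)}{e^{2t}-1}\le\frac{T_t(\phi^2)}{2t}. \tag{19}$$

For a value $t>0$ chosen below, define

$$u=T_tj,\quad U_i=\partial_iu,\quad\Lambda=\langle\!\langle j,\mathcal Lu\rangle\!\rangle,\quad\xi=\|j-u\|,\quad\theta=\frac{\sqrt\eta+2\xi}{\sqrt t}.$$

The Hermite expansion and the bound $ne^{-tn}\le1/t$ give

$$\|U\|^2\le\Lambda,\qquad\|\mathcal Lu\|^2\le\Lambda/t. \tag{20}$$

Both $j$ and $u$ have operator norm at most $d^{-1/2}$. Apply (19) to the coordinates of $jy$ and $j^{\mathsf T}y'$, for fixed vectors $y$ and $y'$. This gives, pointwise,

$$\sum_iU_i^{\mathsf T}U_i\preceq\frac{I_d}{2td},\qquad\sum_iU_iU_i^{\mathsf T}\preceq\frac{I_m}{2td}. \tag{21}$$

*Step 1: Using symmetry.* The field $u$ is the Jacobian of $e^tT_tf/\sqrt{d\ell}$, so its columns satisfy $\partial_ku_i=\partial_iu_k$. By (13),

$$\langle\!\langle\nabla b,\nabla u\rangle\!\rangle=\sqrt{d\ell}\sum_i\langle\!\langle a_i,U_ij^{\mathsf T}\rangle\!\rangle.$$

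Since $a_i$ is symmetric, only the symmetric part of $U_ij^{\mathsf T}$ contributes. Put $S_i=j^{\mathsf T}U_i+U_i^{\mathsf T}j$. The squared Frobenius norm of that symmetric part is

$$\tfrac12|U_ij^{\mathsf T}|^2+\tfrac12\operatorname{tr}\big((j^{\mathsf T}U_i)^2\big)\le\frac{|U_i|^2}{2d}+\frac{|S_i|^2}8.$$

Cauchy–Schwarz, (12) and (20) now give

$$\langle\!\langle\nabla b,\nabla u\rangle\!\rangle^2\le\lambda\big(\Lambda+d\|S\|^2/4\big). \tag{22}$$

*Step 2: Bounding $S$.* Let $H=I_d/d-u^{\mathsf T}u$. The matrix $I_d/d-j^{\mathsf T}j$ lies between $0$ and $I_d/d$, and its expected trace is at most $\eta$. Also

$$j^{\mathsf T}j-u^{\mathsf T}u=j^{\mathsf T}(j-u)+(j-u)^{\mathsf T}u.$$

Hence $\|H\|\le(\sqrt\eta+2\xi)/\sqrt d$. The product rule gives

$$-\mathcal LH=(\mathcal Lu)^{\mathsf T}u+u^{\mathsf T}\mathcal Lu-2\sum_iU_i^{\mathsf T}U_i.$$

By (20) and (21), $\|\sum_iU_i^{\mathsf T}U_i\|^2\le\Lambda/(2td)$. Therefore $\|\mathcal LH\|\le4\sqrt{\Lambda/(td)}$, and

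$$\|\nabla H\|^2=\langle\!\langle H,\mathcal LH\rangle\!\rangle\le4\theta\sqrt\Lambda/d.$$

Next,

$$S_i=-\partial_iH+(j-u)^{\mathsf T}U_i+U_i^{\mathsf T}(j-u).$$

The second bound in (21) gives $\sum_i\|U_i^{\mathsf T}(j-u)\|^2\le\xi^2/(2td)$. It follows that

$$d\|S\|^2/4\le2\theta\sqrt\Lambda+\xi^2/t\le2\theta\sqrt\Lambda+\theta^2. \tag{23}$$

*Step 3: Bounding $\Lambda$.* By (12) and (20),

$$\langle\!\langle\nabla b,\nabla u\rangle\!\rangle=\Lambda+\langle\!\langle b-j,\mathcal Lu\rangle\!\rangle\ge\Lambda-\theta\sqrt\Lambda.$$

Combining this with (22) and (23) gives

$$\Lambda-\theta\sqrt\Lambda\le\sqrt\lambda(\sqrt\Lambda+\theta).$$

The left side is at least $(\sqrt\Lambda+\theta)(\sqrt\Lambda-2\theta)$. Hence

$$\sqrt\Lambda\le\sqrt\lambda+2\theta. \tag{24}$$

*Step 4: Choosing $t$.* For every $n\ge0$, we have $\int_0^\infty(1-e^{-tn})^2t^{-2}\,dt\le2n$. By (13),

$$\int_0^\infty\frac{\|b-T_tb\|^2}{t}\,\frac{dt}t\le2\|\nabla b\|^2\le4\lambda.$$

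Some $t\in[\eta^{2/3}/\lambda,\ \eta^{1/3}/\lambda]$ therefore satisfies

$$\frac{\|b-T_tb\|^2}t\le\frac{12\lambda}{\ln(1/\eta)}.$$

Since $\xi\le\sqrt\eta+\|b-T_tb\|$, this choice gives

$$\theta\le\sqrt\lambda\left(3\eta^{1/6}+\frac7{\sqrt{\ln(1/\eta)}}\right),\qquad\xi\le\frac{\theta\sqrt t}2=O(\eta^{1/6}).$$

By (24), $\Lambda\le\lambda\big(1+O(1/\sqrt{\ln(1/\eta)})\big)$. Finally, $\langle\!\langle u,j\rangle\!\rangle\ge1-\eta-\xi$. Taking $c=u$ in (14) yields

$$(1-\eta-\xi)^2\le\frac P\ell(1+\Lambda).$$

Since $\lambda=\eta\ell$ and $\ell\ge r$, this proves (9). ∎

## Appendix C. Proof of Lemma 2

Extend each $f_i$ to $\mathbb R^d$ by composing it with the projection onto $\mathbb B$. This preserves the energy and sensitivity bounds. The projection moves a standard Gaussian vector by at most $\sqrt2$ in root mean square. So the given decoder estimates $S=\sum_iX_i$ with mean squared error at most $d(D+o(1))$.

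Let $\mu=\max_i\mu(f_i)$, so that $\mu=O(\Delta)=o(\sqrt d)$. Dividing a segment into steps of length at most $\Delta$ gives

$$|f_i(x)-f_i(x')|\le(\mu/\Delta)|x-x'|+\mu.$$

Fix $\kappa\in(0,1)$ and a maximal $(\Delta/\kappa)$-separated subset of $\mathbb R^d$. On this set, $f_i$ is Lipschitz with constant $(1+\kappa)\mu/\Delta$. Kirszbraun's theorem extends this restriction to a map $\tilde f_i$ on $\mathbb R^d$ with the same Lipschitz constant. Every point is within $\Delta/\kappa$ of the set, so

$$\sup_x|f_i(x)-\tilde f_i(x)|\le4\mu/\kappa=o(\sqrt d). \tag{25}$$

With independent standard Gaussian noises, define

$$Y_1=\frac{\sum_i\tilde f_i(X_i)}{\sqrt{1-\kappa}}+Z_1,\qquad Y_2=\frac{\sum_i(f_i-\tilde f_i)(X_i)}{\sqrt\kappa}+Z_2,\qquad Y_3=\sqrt\kappa\,S+Z_3.$$

Given the inputs, $\sqrt{1-\kappa}\,Y_1+\sqrt\kappa\,Y_2$ has the law of the original channel output. Hence $\operatorname{mmse}(S\mid Y_1,Y_2)\le d(D+o(1))$. Conditional independence, the Gaussian capacity bound and (25) give

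$$I(S;Y_2\mid Y_1)\le I(X_1,\dots,X_N;Y_2)=o(d).$$

For side information $W$ with $(S,W)$ independent of $Z_3$, the I-MMSE identity [28] states that

$$I(S;Y_3\mid W)=\frac12\int_0^\kappa\operatorname{mmse}(S\mid W,\sqrt\tau S+Z_3)\,d\tau.$$

The integrand is nonincreasing. Therefore

$$\begin{aligned}\frac\kappa2\operatorname{mmse}(S\mid Y_1,Y_3)&\le I(S;Y_3\mid Y_1)\\&\le I(S;Y_3\mid Y_1,Y_2)+I(S;Y_2\mid Y_1)\\&\le\frac\kappa2\operatorname{mmse}(S\mid Y_1,Y_2)+o(d).\end{aligned}$$

The pair $(Y_1,Y_3)$ is the channel output for the encoders

$$f_i'(x)=\big(\tilde f_i(x)/\sqrt{1-\kappa},\ \sqrt\kappa\,x\big).$$

Their squared Lipschitz constants are at most $(1+\kappa)^2\ell/(1-\kappa)+\kappa+o(1)$. Their normalized mean energies are at most $P/(1-\kappa)+\kappa+o(1)$. Choose $\kappa$ small and then $d$ large. Truncating the posterior mean at a sufficiently large radius gives the required bounded decoder. ∎

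## References

[1] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017.

[2] C. Dwork and A. Roth, *The Algorithmic Foundations of Differential Privacy*. Now Publishers, 2014.

[3] D. Liu and O. Simeone, "Privacy for free: Wireless federated learning via uncoded transmission with adaptive power control," *IEEE J. Sel. Areas Commun.*, vol. 39, no. 1, 2021.

[4] M. Seif, R. Tandon, and M. Li, "Wireless federated learning with local differential privacy," in *Proc. IEEE ISIT*, 2020.

[5] Y. Koda, K. Yamamoto, T. Nishio, and M. Morikura, "Differentially private AirComp federated learning with power adaptation harnessing receiver noise," in *Proc. IEEE GLOBECOM*, 2020.

[6] R. Chen, C. Huang, X. Qin, N. Ma, M. Pan, and X. Shen, "Energy efficient and differentially private federated learning via a piggyback approach," *IEEE Trans. Mobile Comput.*, 2024, doi: 10.1109/TMC.2023.3268323.

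[7] L. Li, D. Shi, R. Hou, H. Li, M. Pan, and Z. Han, "To talk or to work: Flexible communication compression for energy efficient federated learning over heterogeneous mobile edge devices," in *Proc. IEEE INFOCOM*, 2021.

[8] A. Jain, D. Gündüz, S. R. Kulkarni, H. V. Poor, and S. Verdú, "Energy-distortion tradeoffs in Gaussian joint source-channel coding problems," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[9] Y. Chen, H. Liang, and X. Tu, "When differential privacy meets wireless federated learning: An improved analysis for privacy and convergence," 2026, *arXiv:2603.19040*.

[10] W.-N. Chen, D. Song, A. Özgür, and P. Kairouz, "Privacy amplification via compression: Achieving the optimal privacy-accuracy-communication trade-off in distributed mean estimation," 2023, *arXiv:2304.01541*.

[11] N. P. Kalinin and R. Pagh, "Dithered Gaussian mechanism for randomness-efficient differential privacy," 2026, *arXiv:2607.06320*.

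[12] Y. Liu, W.-N. Chen, A. Özgür, and C. T. Li, "Universal exact compression of differentially private mechanisms," 2024, *arXiv:2405.20782*.

[13] C. E. Shannon, "Communication in the presence of noise," *Proc. IRE*, vol. 37, 1949.

[14] J. M. Wozencraft and I. M. Jacobs, *Principles of Communication Engineering*. Wiley, 1965, ch. 8.

[15] J. Ziv, "The behavior of analog communication systems," *IEEE Trans. Inf. Theory*, vol. 16, 1970.

[16] N. Merhav, "Tradeoffs between weak-noise estimation performance and outage exponents in nonlinear modulation," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[17] P. A. Floor and T. A. Ramstad, "Shannon-Kotel'nikov mappings for analog point-to-point communications," *IEEE Trans. Inf. Theory*, vol. 70, 2024.

[18] A. Rahimi and B. Recht, "Random features for large-scale kernel machines," in *Proc. NeurIPS*, 2007.

[19] Y. V. Fyodorov, "A spin glass model for reconstructing nonlinearly encrypted signals corrupted by noise," *J. Stat. Phys.*, vol. 175, 2019.

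[20] H. L. Van Trees, *Detection, Estimation, and Modulation Theory, Part I*. Wiley, 1968.

[21] A. Bhattacharyya, "On some analogues of the amount of information and their use in statistical estimation," *Sankhyā*, vol. 8, 1946.

[22] B. Efron, "Defining the curvature of a statistical problem (with applications to second order efficiency)," *Ann. Statist.*, vol. 3, 1975.

[23] L. P. Barnes and A. Özgür, "Fisher information and mutual information constraints," 2021, *arXiv:2102.05802*.

[24] J. Dong, A. Roth, and W. J. Su, "Gaussian differential privacy," *J. Roy. Statist. Soc. B*, vol. 84, 2022.

[25] J. P. M. Schalkwijk and L. I. Bluestein, "Transmission of analog waveforms through channels with feedback," *IEEE Trans. Inf. Theory*, vol. 13, 1967.

[26] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[27] S. Chatterjee, "An error bound in the Sudakov-Fernique inequality," 2005, *arXiv:math/0510424*.

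[28] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.
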